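# THE BLACK-BOX COST OF FINDING A HOPF BIFURCATION POINT WITHOUT STARTING VALUES

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how many products and shifted linear solves with a black-box Jacobian of large order $n$ are needed to detect a Hopf bifurcation point, or to estimate its frequency. The Jacobian is affine in the parameter. Its noncritical eigenvalues are damped by a slowly varying margin $d(\omega)$, with a resolvent constant between an absolute constant and $n$. Let $\ell\ge20$ be the integral of $1/d$ over the possible frequencies. For error probability $\delta\le 1/n$, the optimal number of operations has order $\min\{n,\ell\log(1/\delta)\}$, among all adaptive randomized algorithms with arbitrary complex shifts and transposes. For error probability $1/3$ it has order $\ell\log n$, provided that $n\ge\ell^{200}$ and that solves use parameters in the given interval and shifts outside the damped region.

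## 1. Introduction

Direct methods compute a Hopf bifurcation point (HBP) by applying Newton's method to an augmented system [3, 9, 13]. Xiao and Chu [17] observed that small errors in the starting values can defeat this approach, and they sought an algorithm which is insensitive to such errors. Their nonmonotone inexact Newton algorithm performs well in experiments, but its global theory guarantees only stationary points of the residual. In a large problem, the starting values that are hardest to supply are the critical frequency and eigenvector. Shift-and-invert and Cayley transformations [11] and Lyapunov inverse iteration [7, 12] have been developed to find them. All these methods can be implemented with products and shifted linear solves involving the Jacobian. We ask how many such operations are needed when no starting values are given.

Consider a real affine family of Jacobians $A(\lambda)$ of order $n$, for $-1\le\lambda\le1$. Apart from at most one critical pair, each eigenvalue of frequency $\omega$ has real part at most $-d(\omega)$, where $d$ varies slowly. A constant $\kappa$ bounds the resolvent relative to $1/d$. The critical frequency is known only to lie in $[\omega_-,\omega_+]$, and we put

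$$\ell=\int_{\omega_-}^{\omega_+}\frac{\mathrm d\omega}{d(\omega)}. \tag{1}$$

Precise definitions follow in Section 2. Let $Q$ be the least number of products and solves which detect a HBP, or locate its frequency, with error probability $\delta$. For large $n$, $\ell\ge20$ and $\kappa_0\le\kappa\le n$, where $\kappa_0$ is an absolute constant, we prove the following.

(a) If $\delta\le1/n$, then $Q\asymp\min\{n,\ell\log(1/\delta)\}$. Vectors, parameters and complex shifts may be chosen adaptively and at random, and transposes are allowed.

(b) If $\delta=1/3$, $n\ge\ell^{200}$, and the solves use $|\lambda|\le1$ and shifts outside the damped region, then $Q\asymp\ell\log n$. Without these last two restrictions our lower bound for $\delta=1/3$ has order $\min\{\ell,n/\log n\}$.

The upper bounds come from standard devices: inverse iteration along the imaginary axis, or reading the whole matrix. The contribution of this paper is the lower bounds, which show that no globalization strategy or spectral transformation in this model does essentially better. In particular, a HBP can require order $n$ solves in a setting where a real eigenvalue near zero is found with $O(\log n)$.

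For products alone, lower bounds are known for symmetric eigenvalue problems [2, 14] and for linear systems [5]. Quantum query bounds for stability testing appear in [8]. We know of no earlier lower bound for randomized algorithms which may solve linear systems at shifts of their choice. The closest work is that of Simchowitz, El Alaoui and Recht [14]. From it we take the ideas of planting a rank one term in a Gaussian matrix and of tracking the growth of its overlap with the queries. The outlying eigenvalue which such a term creates is studied in [15].

Those arguments depend on the unobserved part of the matrix remaining Gaussian. A solve destroys this property: it multiplies the conditional density by a squared determinant, as in the Kac–Rice formula [1]. Our main observation is that the logarithm of this factor is subharmonic in the strength of the planted term. After averaging over the phase of that term, a solve obeys the same information bound as a product, however nearly singular the system may be (Lemma 3.4).

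The model and the upper bound are given in Section 2. The lower bounds are proved in Section 3, and some special cases are worked out in Section 4.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $(\cdot)^*$ is the conjugate transpose. The orthogonal projection onto a subspace $V$ is $P_V$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line, and $\asymp$ means equality up to such constants.

## 2. Algorithm SWEEP

We begin with the class of problems. A *damping margin* is an even function $d:\mathbb R\to(0,\infty)$, nondecreasing on $[0,\infty)$, such that

$$|d(\omega)-d(\omega')|\le|\omega-\omega'|/8,\qquad d(2\omega)\le4d(\omega). \tag{2}$$

We always assume that $\omega_-\ge d(\omega_-)$ and $\ell\ge20$. The damped region and the critical window are

$$\Sigma=\{s:\operatorname{Re}s\le-d(\operatorname{Im}s)\},$$

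$$\Gamma=\{s:\omega_-\le\operatorname{Im}s\le\omega_+,\ |\operatorname{Re}s|\le d(\operatorname{Im}s)/4\}.$$

A real $n\times n$ matrix $A$ is *admissible* if its spectrum outside $\Sigma$ is empty or is a simple pair $z,\bar z$ with $z\in\Gamma$, and

$$\|\Pi_z\|\le\kappa,\qquad\|(sI-A)^{-1}(I-\Pi_z-\Pi_{\bar z})\|\le\frac{\kappa}{d(\operatorname{Im}s)}\quad(s\notin\Sigma). \tag{3}$$

Here $\Pi_z$ and $\Pi_{\bar z}$ are the spectral projections, taken as zero if there is no pair, and removable singularities are filled in.

We consider families $A(\lambda)=A+\lambda A'$, with $A'$ known, which are admissible for $|\lambda|\le1$ and are of one of two types.

(S) There is no critical pair for any $|\lambda|\le1$.

(H) There is a critical pair for every $|\lambda|\le1$, and
$$\operatorname{Re}z(-1)<0<\operatorname{Re}z(1),\qquad \operatorname{Re}z'(\lambda)>0,\qquad |z'(\lambda)|\le d(\operatorname{Im}z(0))/16.$$

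A family of type (H) has a unique HBP, at which $z(\lambda_*)=i\omega_*$. The *detection problem* is to decide the type. The *location problem*, for families known to be of type (H), is to find $\hat\omega$ with $|\hat\omega-\omega_*|\le d(\omega_*)/4$.

In a *query*, an algorithm chooses $\lambda\in\mathbb R$, $\sigma\in\mathbb C$ and $v\in\mathbb C^n$, and receives its choice of

$$A(\lambda)v,\qquad A(\lambda)^Tv,\qquad(A(\lambda)-\sigma I)^{-1}v,\qquad(A(\lambda)^T-\sigma I)^{-1}v.$$

A singular system is only reported as singular. A query is *safe* if it is a product, or if $|\lambda|\le1$ and $\sigma\notin\Sigma$. Arithmetic is exact and free. The queries and the output are arbitrary Borel functions of the earlier answers and a random seed. The algorithm has *error* $\delta$ if it fails with probability at most $\delta$ on every family in the class.

REMARK 2.1. The matrix $A(\lambda)$ is the Jacobian at $x=0$ of $\dot x=A(\lambda)x-\|x\|^2x$. At any other $x$, the Jacobian differs from $A(\lambda)$ by a known shift and a known rank one matrix. When the shifted matrices are nonsingular, block elimination reduces the bordered systems of [3, 9, 13] to a bounded number of queries. Each GMRES step in [17] then also takes a bounded number of queries. The model therefore covers such implementations of these methods, with any line search or restart rule.

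ALGORITHM 1 (SWEEP)

**Data:** $\kappa\ge1$, $\delta\in(0,1/3]$, and $k=\lceil C_1\log(n\kappa/\delta)\rceil$ for a large absolute constant $C_1$.

**Step 1.** Draw a standard Gaussian vector $v\in\mathbb R^n$. Set $t_0=\omega_-$ and $t_{j+1}=t_j+d(t_j)/8$, and keep those $t_j\le\omega_+$.

**Step 2.** For each $j$, compute $y_j=T_j^kv$, where $T_j=d(t_j)(A-it_jI)^{-1}$. **If** a system is singular, report (H) and $\hat\omega=t_j$, and **Stop**.

**Step 3.** Select the $j$ with the largest $\|y_j\|$.
**If** $\|y_j\|\le1.5^k\|v\|$, report (S);
**Else** report (H) and $\hat\omega=\operatorname{Im}\hat z$, where $\hat z=it_j+d(t_j)\|y_j\|^2/(y_j^*T_jy_j)$.

END OF ALGORITHM 1

The analysis uses the familiar argument for a random starting vector [6].

THEOREM 2.1. *For $\kappa\ge1$ and $\delta\le1/3$, both problems can be solved with error $\delta$ using at most $\min\{n,C\ell\log(n\kappa/\delta)\}$ safe queries.*

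PROOF. The matrix $A$ can be read with $n$ products. Algorithm 1 uses at most $9\ell+1$ shifts, so it remains to prove that it is correct.

The disc of radius $3d(t_j)/4$ about $it_j$ lies outside $\Sigma$, and $|\bar z-it_j|\ge t_j\ge d(t_j)$. Cauchy's estimate and (3) give

$$\|T_j^r(I-\Pi_z)\|\le3\kappa(4/3)^r\le1.5^r\qquad(r\ge k). \tag{4}$$

This settles type (S).

For type (H), we have $\|\Pi_z\|\ge1$. Hence, with probability at least $1-\delta$, both $\|\Pi_zv\|\ge\delta/4$ and $\|v\|^2\le2n/\delta$. Some shift satisfies $|z-it_j|\le d(t_j)/2$, so the selected vector has $\|y_j\|\ge1.9^k\|v\|$.

For the selected $j$, write $y_j=\mu^k\Pi_zv+e$, where $\mu=d(t_j)/(z-it_j)$. By (4), $|\mu|\ge1$ and $\|T_je-\mu e\|\le2.5|\mu|\,0.8^k\|y_j\|$. It follows that
$$|\hat z-z|\le5\cdot0.8^kd(t_j)\le d(\operatorname{Im}z)/16.$$
The bound on $z'$ now gives $|\hat\omega-\omega_*|\le d(\omega_*)/4$. ∎

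## 3. Complexity analysis

We first construct families which are hard to distinguish, and then bound the information in their queries. The following standard facts about standard Gaussian measures will be used [4, 10, 16].

(G1) A real $m\times m$ Gaussian matrix has norm above $2\sqrt m+t$ with probability at most $e^{-t^2/2}$. A real or complex $p\times k$ Gaussian matrix $Z$ satisfies $\big|\|Zf\|-\sqrt p\big|\le C(\sqrt k+t)$ for all unit $f$, except with probability $2e^{-t^2}$.

(G2) A real 1-Lipschitz function differs from its mean by more than $t$ with probability at most $2e^{-t^2/2}$.

(G3) The $r$-neighbourhood of a set of measure $a$ has measure at least $\min\{1/2,ae^{r^2/2}\}$. This follows from the Gaussian isoperimetric inequality.

**The hard families.** Fix integers $L$ and $m\ge1$ with $2\le L\le\ell/2$ and $4Lm\le n$. Set
$$\omega_0=\max\{\omega_-,8d(0)\},\qquad d_j=d(\omega_j),\qquad\omega_{j+1}=\omega_j+d_j.$$
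Then $d_j\le\omega_j/4$. The interval $[\omega_-,\omega_0]$ contributes at most 8 to (1), and each $[\omega_j,\omega_{j+1}]$ contributes at most 1. Hence $\omega_{L+1}\le\omega_+$. For $1\le j\le L$, define

$$a_j=i\omega_j-2d_j,\qquad b_j=\frac{a_j^2}{i\omega_j}=-4d_j+i\Big(\omega_j-\frac{4d_j^2}{\omega_j}\Big),$$

$$h_j(s)=\frac{4d_j^2s}{i\omega_j(s-a_j)^2},\qquad\text{so that}\qquad1-h_j(s)=\frac{(s-i\omega_j)(s-b_j)}{(s-a_j)^2}. \tag{5}$$

The functions $h_j$ are band-pass filters, and the first lemma shows that they overlap little.

LEMMA 3.1. *For $s\notin\Sigma$, both $|s-a_j|$ and $|s-b_j|$ are at least $\frac45\max\{d_j,d(\operatorname{Im}s)\}$. Moreover, for an absolute constant $C_0$,*

$$\sum_j\frac{d_j}{|s-a_j|^2}\le\frac{C}{d(\operatorname{Im}s)},\qquad\sum_j|h_j(s)|\le C_0. \tag{6}$$

PROOF. Let $p$ be $a_j$ or $b_j$. Then $d(\operatorname{Im}s)\le d_j+|s-p|/8$ and $|s-p|>2d_j-d(\operatorname{Im}s)$. These two inequalities give the first assertion.

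For $\omega\in[\omega_j,\omega_{j+1}]$, we have $|\omega-\operatorname{Im}s|\le3|s-a_j|$. Thus, for $t>0$,

$$\sum_{j:\,|s-a_j|\ge t}\frac{d_j}{|s-a_j|^2}\le\int_{\mathbb R}\frac{16\,\mathrm d\omega}{(|\omega-\operatorname{Im}s|+t)^2}=\frac{32}t. \tag{7}$$

Taking $t=\frac45d(\operatorname{Im}s)$ proves the first part of (6).

For the second part, let $r=|s|$. If $\omega_j\ge2r$, then $|h_j(s)|\le4rd_j/\omega_j^2$. If $\omega_j\le r/2$, then $|h_j(s)|\le9d_j/r$. Both groups have bounded sums, since $d_j=\omega_{j+1}-\omega_j\le\omega_j/4$. For the remaining $j$, we have $|h_j(s)|\le8d_j^2/|s-a_j|^2$ and $d(r/2)\le d_j\le16d(r/2)$. Their sum is bounded by (7) with $t=\frac45d(r/2)$. ∎

Introduce the block diagonal matrices

$$\mathcal A=\bigoplus_j\begin{pmatrix}a_j&d_j\\0&a_j\end{pmatrix}\otimes I_m,\qquad\mathcal B=\bigoplus_j\sqrt{d_j}\begin{pmatrix}0\\1\end{pmatrix}\otimes I_m,\qquad\mathcal C=\bigoplus_j\frac{4\sqrt{d_j}}{i\omega_j}\,(a_j,\ d_j)\otimes I_m.$$

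They satisfy $\mathcal C(sI-\mathcal A)^{-1}\mathcal B=H(s)$, where $H(s)=\bigoplus_jh_j(s)I_m$. For a complex matrix $X$ of order $Lm$, put

$$A_X(\lambda)=\mathcal A+\mathcal B(X+\eta\lambda I)\mathcal C,$$

where $\eta$ is a small absolute constant, and let $\rho=\eta^2$.

The *family of $X$* is the real form of $A_X(\lambda)$, padded to order $n$ by the block $-2d(0)I$. Its derivative in $\lambda$ does not depend on $X$. A fixed unitary similarity takes the real form to $A_X(\lambda)\oplus\overline{A_X(\lambda)}$.

We call $X$ *tame* if all its $m\times m$ blocks have norm at most $7\rho$. For block diagonal matrices $D$ and $D'$, the Cauchy–Schwarz inequality gives

$$\|DYD'\|\le\max_{i,j}\|Y_{ij}\|\Big(\sum_j\|D_j\|^2\Big)^{1/2}\Big(\sum_j\|D'_j\|^2\Big)^{1/2}. \tag{8}$$

LEMMA 3.2. *There are absolute constants $\eta$ and $\kappa_0$ for which the following holds, with $\kappa=\kappa_0$, whenever $G$ is tame.*

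(a) *The family of $G$ is of type* (S).

(b) *If $u$ is a unit vector in the $j$th block and $|\theta-1|\le2\eta^2$, then the family of $G+\theta uu^*$ is of type* (H), *and $|\omega_*-\omega_j|\le d_j/20$.*

PROOF. We take $\eta\le\min\{1/7,1/(6C_0)\}$ and decrease it further as needed. The constants in this proof do not depend on $\eta$. The padding satisfies (3), because $|s+2d(0)|\ge\frac45d(\operatorname{Im}s)$ outside $\Sigma$, as in Lemma 3.1. Since $\Sigma$ is symmetric under conjugation, it suffices to study $A_X$. Let $s\notin\Sigma$, and allow $\lambda$ to be complex with $|\lambda|\le2$.

(a) Put $Y=G+\eta\lambda I$, and take any diagonal square root of $H=H(s)$. By (6) and (8), $\|H^{1/2}YH^{1/2}\|\le3\eta C_0\le1/2$. Therefore
$$R=(I-HY)^{-1}H=H^{1/2}(I-H^{1/2}YH^{1/2})^{-1}H^{1/2}$$
exists. With $R_0=(sI-\mathcal A)^{-1}$, the resolvent of $A_G(\lambda)$ is
$$R_G=R_0+R_0\mathcal B(Y+YRY)\mathcal CR_0.$$
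The $j$th block of $R_0$ has norm at most $C/|s-a_j|$. Lemma 3.1 and (8) now give

$$\|R_G\|+\|R_G\mathcal B\|^2+\|\mathcal CR_G\|^2\le C/d(\operatorname{Im}s), \tag{9}$$

which proves (a).

(b) We have $\mathcal CR_G\mathcal B=R$. Hence the eigenvalues outside $\Sigma$ are, with multiplicity, the zeros of
$$F(s,\lambda)=1-\theta u^*Ru=1-h_j(s)-\eta\lambda h_j(s)^2+O(\eta^2).$$
By (5) and Lemma 3.1,
$$|1-h_j(s)|\ge c\,\frac{|s-i\omega_j|}{|s-i\omega_j|+d_j}.$$

Let $\Delta$ be the open disc of radius $d_j/8$ about $i\omega_j$. For small $\eta$, we have $|F|\ge c$ outside $\Sigma\cup\Delta$. By Rouché's theorem, $F$ has exactly one zero $z(\lambda)$ in $\Delta$. This zero is holomorphic in $\lambda$ and is within $C\eta d_j$ of $i\omega_j$. Since $-h_j'(i\omega_j)=(1+id_j/\omega_j)/d_j$, we obtain
$$z(\lambda)=i\omega_j+\frac{\eta d_j\lambda}{1+id_j/\omega_j}+O(\eta^2d_j).$$
By Cauchy's estimate, the error term has derivative $O(\eta^2d_j)$ on $[-1,1]$. For small $\eta$, this gives $z(\lambda)\in\Gamma$, the conditions in (H), and the bound on $\omega_*$.

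Finally, the resolvent is $R_G+\theta R_G\mathcal Buu^*\mathcal CR_G/F$. By (9), its norm is at most $C/d(\operatorname{Im}s)$ outside $\Sigma\cup\Delta$. Integration around $\Delta$ gives $\|\Pi_z\|\le C$. Thus (3) holds outside $\Delta$, and the maximum principle extends it to $\Delta$. ∎

**The information in a solve.** In a *basic query* to $X$, one chooses matrices $X_0,N$ and a vector $y$. The answer is $(X-X_0)x$, where

$$x=y+N(X-X_0)x, \tag{10}$$

or a report that (10) is singular. An *adjoint* basic query uses $X^*$ in place of $X$.

A product with $A_X(\lambda)$ is computed from one basic query with $N=0$. Consider next the system $(\sigma I-A_X(\lambda))\xi=v$. Unless it is singular for every $X$, there is an $X_0$ with rational entries for which $T=\sigma I-A_{X_0}(\lambda)$ is invertible. With $N=\mathcal CT^{-1}\mathcal B$ and $y=\mathcal CT^{-1}v$, the system is singular exactly when (10) is. Otherwise its solution is $\xi=T^{-1}(v+\mathcal B(X-X_0)x)$.

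Thus *every query to the family of $X$ is simulated by two basic queries*. For a safe solve we may take $X_0=0$. Then $N$ is $H(s)(I-\eta\lambda H(s))^{-1}$ or its adjoint, for some $s\notin\Sigma$. Safe queries therefore have $N$ in the set

$$\mathcal N=\Big\{\bigoplus_j\nu_jI_m:\ \sum_j|\nu_j|\le2C_0\Big\}.$$

The *transcript* $\tau$ of an algorithm consists of its seed, queries and answers. It determines $X$ on a subspace $V$, and $X^*$ on a subspace $W$, spanned by the respective solutions of (10). So it confines $X$ to a translate $\mathcal Z_\tau$ of
$$\{Z:ZP_V=0,\ P_WZ=0\}.$$
We call a query *informative* if its answer is not almost everywhere constant on the current affine space. Only informative queries are used to enlarge $V$ and $W$.

LEMMA 3.3. *For an algorithm making a bounded number of basic queries and a fixed seed, there is a measure $\mu$ on transcripts such that, for all measurable $f\ge0$,*

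$$\int f(\tau(X),X)\,\mathrm dX=\int\mu(\mathrm d\tau)\int_{\mathcal Z_\tau}f(\tau,X)\,|p_\tau(X)|^2\,\mathrm dX. \tag{11}$$

*Here $\mathrm dX$ denotes Lebesgue measure, and $p_\tau$ is a holomorphic polynomial. It is the product of the determinants of the informative systems* (10), *conjugated for adjoint queries.*

PROOF. We use induction on the number of queries. A query which is not informative changes nothing. By translation and symmetry, it suffices to treat an informative query to $X$ with $X_0=0$, on the current affine space $\mathcal Z$.

For such a query, $W^\perp\ne\{0\}$, and $\det(I-NX)\ne0$ almost everywhere on $\mathcal Z$. Wherever this determinant is nonzero, $x^\perp=(I-P_V)x$ is nonzero. Otherwise the same $x$ would solve (10), with the same answer, throughout $\mathcal Z$.

The answer $w=Xx$ determines $x=y+Nw$. It lies in
$$\mathcal Y=\{w:P_W(I-XN)w=P_WXy\},$$
an affine space which does not depend on $X\in\mathcal Z$. Its derivative $\dot w$ in a direction $Z$ parallel to $\mathcal Z$ satisfies
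$$(I-XN)\dot w=Zx^\perp.$$

The map $Z\mapsto Zx^\perp$ is onto $W^\perp$, and all its nonzero singular values equal $\|x^\perp\|$. The matrix $I-XN$ maps the direction space of $\mathcal Y$ bijectively onto $W^\perp$. Since $P_W(I-XN)$ is fixed on $\mathcal Z$, the determinant of this restriction is a fixed nonzero multiple of $\det(I-XN)$. The real normal Jacobian of $X\mapsto w$ is therefore a fixed multiple of
$$\|x^\perp\|^{2\dim W^\perp}\,|\det(I-NX)|^{-2}.$$

The first factor depends only on $w$. Apart from zeros of the determinant, the level set of $w$ is $\{X\in\mathcal Z:X(y+Nw)=w\}$, which is the next affine space. The coarea formula completes the induction. ∎

From now on, $G$ has independent centred circular complex Gaussian entries with $\mathbb E|G_{ab}|^2=\rho^2/m$. Its density $\varphi(X)$ is proportional to $\exp(-m\|X\|_F^2/\rho^2)$. By (G1), applied to real and imaginary parts,

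$$\Pr\big(\text{some block of }G\text{ has norm above }6\rho\big)\le2L^2e^{-2m}. \tag{12}$$

Let $\mathbb P_Y$ denote probability when $X=G+Y$, with an independent seed. For the final subspaces $V$ and $W$, write
$$Y^\perp=(I-P_W)Y(I-P_V),\qquad Y^\parallel=Y-Y^\perp.$$
For every vector $u$,

$$\|(uu^*)^\parallel\|_F^2\le\|u\|^2\big(\|P_Vu\|^2+\|P_Wu\|^2\big). \tag{13}$$

We write $\oint\mathrm d\theta$ for the mean over the unit circle.

LEMMA 3.4. *Let $Y$ be a fixed matrix and $\mathcal E$ an event determined by the transcript. Then*

$$\mathbb P_Y(\mathcal E)\ge\mathbb E_0[1_{\mathcal E}\Lambda_Y],\qquad\Lambda_Y=\frac{\varphi(X-Y^\parallel)}{\varphi(X)}\left|\frac{p_\tau(X+Y^\perp)}{p_\tau(X)}\right|^2. \tag{14}$$

*If $\mathbb P_0(\mathcal E)>0$, then also*

$$\oint\log\frac1{\mathbb P_{\theta Y}(\mathcal E)}\,\mathrm d\theta\le\log\frac1{\mathbb P_0(\mathcal E)}+\frac m{\rho^2}\,\mathbb E_0\big[\|Y^\parallel\|_F^2\,\big|\,\mathcal E\big]. \tag{15}$$

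PROOF. Apply (11) to $1_{\mathcal E}\,\varphi(X-Y)$. In the inner integral, replace $X$ by $X+Y^\perp$, which preserves $\mathcal Z_\tau$. The integrand becomes $\varphi(X-Y^\parallel)|p_\tau(X+Y^\perp)|^2$. Applying (11) in reverse and averaging over the seed gives (14).

By Jensen's inequality,
$$\log\mathbb P_{\theta Y}(\mathcal E)\ge\log\mathbb P_0(\mathcal E)+\mathbb E_0[\log\Lambda_{\theta Y}\mid\mathcal E].$$
For $|\theta|=1$,
$$\log\Lambda_{\theta Y}=\frac m{\rho^2}\Big(2\operatorname{Re}\big(\theta\operatorname{tr}X^*Y^\parallel\big)-\|Y^\parallel\|_F^2\Big)+2\log\left|\frac{p_\tau(X+\theta Y^\perp)}{p_\tau(X)}\right|.$$
The term linear in $\theta$ has mean zero. The last term is subharmonic in $\theta$ and vanishes at $\theta=0$, so its mean is nonnegative. Finally, (14) gives $\mathbb E_0\Lambda_{\theta Y}\le1$, so the positive part of $\log\Lambda_{\theta Y}$ is integrable and the two averages may be interchanged. ∎

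We can now prove the lower bound for arbitrary shifts.

THEOREM 3.1. *There is an absolute constant $n_0$ with the following property. If $n\ge n_0$, $\ell\ge20$, $\kappa\ge\kappa_0$ and $0<\delta\le1/3$, then any algorithm with error $\delta$, for either the detection or the location problem, needs at least*
$$c\,\min\Big\{\ell,\frac n{\log(n/\delta)}\Big\}\log\frac1\delta$$
*queries in the worst case.*

PROOF. Let the algorithm use at most $q$ queries. We stop it after $q$ queries on inputs outside the class as well. By taking the majority or the median of a bounded number of runs, we may assume that $\delta$ is below any required absolute constant. We may also assume that $\delta\ge e^{-n/100}$, since the asserted bound already has order $n$ at that value.

Take $m=\lceil\log(n/\delta)\rceil$ and $L=\lfloor\min\{\ell/2,n/(4m)\}\rfloor$. Then $L\ge2$, and the probability in (12) is at most $\delta$.

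For detection, let $\mathcal E_j$ be the event that (S) is reported. Lemma 3.2(a) gives $\mathbb P_0(\mathcal E_j)\ge1-2\delta$. For location, let $\mathcal E_j$ be the event $|\hat\omega-\omega_j|\ge d_j/3$; the complements of these events are disjoint. In either case, the set
$$J=\{j:\mathbb P_0(\mathcal E_j)\ge1/2\}$$
has at least $L/2$ elements.

Let $\alpha>0$ be the normalized length of the arc $\{|\theta|=1,\ |\theta-1|\le\eta^2\}$. Let $u$ be a coordinate vector in a block $j\in J$. By Lemma 3.2(b), $\mathbb P_{\theta uu^*}(\mathcal E_j)\le2\delta$ on this arc. The integrand in (15) is nonnegative on the rest of the circle. Hence (13) and (15) give
$$\alpha\log\frac1{2\delta}\le\log2+\frac{2m}{\rho^2}\,\mathbb E_0\big[\|P_Vu\|^2+\|P_Wu\|^2\big].$$
There are at least $Lm/2$ such vectors $u$, and $\dim V+\dim W\le2q$. Averaging over $u$, we obtain
$$\alpha\log\frac1{2\delta}\le\log2+\frac{8q}{\rho^2L}.$$
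For small $\delta$, this gives $q\ge cL\log(1/\delta)$. ∎

**A fixed error probability.** For safe queries, a factor $\log n$ is needed even when $\delta=1/3$. To prove this, we first show that each answer contributes an almost orthogonal new direction in every block.

Number the informative basic queries by $t$, with data $N_t\in\mathcal N$ and $y_t$. If $V,W$ are the subspaces just before a query to $X$, put
$$x_t=\frac{x^\perp}{\|x^\perp\|},\qquad g_t=\frac1\rho(I-P_W)Xx_t,\qquad R_t=(I-N_tX)^{-1}N_t.$$
For an adjoint query, use $X^*$ and interchange $V$ and $W$. The query adds $\rho g_tx_t^*$ to $X^\parallel$ in the first case, and $\rho x_tg_t^*$ in the second.

For a fixed $j$, a tilde denotes the $j$th block of a vector, and $\nu_t$ denotes the $j$th scalar of $N_t$. Let $S_t\subset\mathbb C^m$ be spanned by $\tilde y_1,\dots,\tilde y_t$ and by $\tilde x_r,\tilde g_r$ for $r<t$. Let $e_t$ be the normalized projection of $\tilde g_t$ onto $S_t^\perp$.

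LEMMA 3.5. *Suppose that at most $q$ basic queries are made, all with $X_0=0$ and $N\in\mathcal N$, and that $L,q\le m^{1/100}$. With $\mathbb P_0$-probability tending to 1 as $m\to\infty$, uniformly over algorithms, $X$ is tame and, for all $t$ and $j$,*

$$\big|m^{-1}\operatorname{tr}(R_t)_{jj}-\nu_t\big|\le2m^{-1/2},\qquad\|\tilde g_t-e_t\|\le m^{-1/8}. \tag{16}$$

PROOF. The proof has three parts.

(i) *Uniform estimates.* For tame $X$ and $N\in\mathcal N$, (8) gives $\|N^{1/2}XN^{1/2}\|\le1/2$. Thus $R=(I-NX)^{-1}N$ satisfies $\|R\|\le C$ and $\|R\|_F\le C\sqrt m$. It follows that
$$\log|\det(I-NX)|\qquad\text{and}\qquad\operatorname{tr}(R-N)_{jj}$$
are $C\sqrt m$-Lipschitz in the Frobenius norm on the convex set of tame matrices. Both have mean zero along the circles $\theta X$, $|\theta|=1$.

Apply (G2) to Lipschitz extensions of their real and imaginary parts. The extensions have standard deviation $O(1)$ and mean zero on the tame set, so their means are $O(1)$. On the tame set, each function therefore exceeds $\sqrt m$ in modulus with probability at most $Ce^{-cm}$. Both functions are also $Cm^2$-Lipschitz in the scalars of $N$, so a net of $\mathcal N$ with $e^{CL\log m}$ points suffices for a union bound.

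We conclude that there is a set $\mathcal G$ of probability at least $1-Ce^{-cm}$ with the following properties. On $\mathcal G$, all blocks have norm at most $6\rho$, and all these functions are bounded by $2\sqrt m$, for both $X$ and $X^*$. This proves the first part of (16). On the Frobenius $\rho$-neighbourhood $\mathcal G'$ of $\mathcal G$, we still have $\big|\log|p_\tau|\big|\le Cq\sqrt m$.

(ii) *Removing the determinants.* Condition on the transcript before a given query. By Lemma 3.3, the conditional law $\mathsf P$ of $X$ is proportional to $|p_\tau|^2\mathsf G$, where $\mathsf G$ is the conditional Gaussian measure on $\mathcal Z_\tau$. By Markov's inequality, $\mathsf P(\mathcal G)\ge1/2$ except with probability $Ce^{-cm}$. For such a transcript, part (i) and (G3) give
$$\min\{1/2,\ e^m\mathsf G(\mathcal G)\}\le\mathsf G(\mathcal G')\le2e^{Cq\sqrt m}\,\mathsf G(\mathcal G).$$
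Since $q\sqrt m=o(m)$, this forces $\mathsf G(\mathcal G)\ge e^{-Cq\sqrt m}$. Consequently, for every event $\mathcal D$,

$$\mathsf P(\mathcal D\cap\mathcal G)\le e^{Cq\sqrt m}\,\mathsf G(\mathcal D). \tag{17}$$

(iii) *The new direction.* Suppose that the next query is an informative query to $X$; the adjoint case is the same. The subspace $(I-NX)V$ is already known. Subtracting a vector of this subspace from $y$ does not change $x^\perp$, so we may take $y$ orthogonal to it.

On $\mathcal G$ we then have $\|y\|\le\|(I-NX)x^\perp\|\le CL\|x^\perp\|$, and $\|(NX)^r\|\le CL2^{-r}$. Put $k=\lceil m^{1/4}\rceil$. By the Neumann series, $x_t$ is within $CL^22^{-k}$ of
$$\mathcal K=(I-P_V)\operatorname{span}\{(NX)^ry:0\le r<k\}.$$

Under $\mathsf G$, an orthonormal basis of $\mathcal K$ is generated by successive products with $Z=X^\perp$. Each basis vector is determined before its image is observed. The images under $Z/\rho$ are therefore independent Gaussian vectors with covariance $(I-P_W)/m$. In block $j$, this covariance equals $I/m$ on $S_t^\perp$ and is at most $I/m$ on $S_t$, where $\dim S_t\le3q$.

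By (G1), the following holds outside an event of $\mathsf G$-measure at most $CLe^{-cm^{3/4}}$. For all $j$ and all unit $f\in\mathcal K$, the $j$th block of $Zf/\rho$ has a component in $S_t$ of norm at most $m^{-1/8}/4$. Its component in $S_t^\perp$ has norm within $m^{-1/8}/4$ of 1.

Since $\|Z\|\le CL$ on $\mathcal G$, these bounds imply the second part of (16). Finally, $q\sqrt m=o(m^{3/4})$, so (17) and a union bound over the queries complete the proof. ∎

THEOREM 3.2. *There is an absolute constant $n_1$ with the following property. If $\ell\ge20$, $n\ge\max\{n_1,\ell^{200}\}$ and $\kappa\ge\kappa_0$, then any algorithm with error $1/3$ which uses only safe queries needs at least $c\,\ell\log n$ of them in the worst case, for either problem.*

PROOF. By repetition, we may assume that the error is at most $1/10$. Take $L=\lfloor\ell/2\rfloor$ and $m=\lfloor n/(4L)\rfloor$. Suppose that the simulation makes at most $q\le c_1L\log m$ basic queries, where $c_1\le1$ will be chosen below. For large $n$ we have $L,q\le m^{1/100}$. Define $\mathcal E_j$, $J$ and $\alpha$ as in Theorem 3.1.

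We now plant $Y=\theta uu^*/m$, where $|\theta|=1$ and $u$ is a standard complex Gaussian vector in block $j$. Write $\mathbb P_{j,\theta}$ for the resulting law, and put $\Lambda_{j,\theta}=\mathbb E_u\Lambda_Y$. By (14),

$$\mathbb P_{j,\theta}(\mathcal E_j)\ge\mathbb E_0[1_{\mathcal E_j}\Lambda_{j,\theta}]. \tag{18}$$

Fix $X$ and a seed for which the conclusions of Lemma 3.5 hold. We shall show that $\Lambda_{j,\theta}\ge1/2$ for most pairs $(j,\theta)$.

(i) *A triangular change of variables.* The vectors $e_t$ are orthonormal. In (10), $Xx$ equals $\rho\|x^\perp\|g_t$ plus a combination of earlier vectors $x_r,g_r$; the same holds for $X^*x$ in an adjoint query. As $N_t$ is scalar on each block, $\tilde x_t-\rho\nu_t\tilde g_t$ lies in $S_t$. Hence

$$\tilde x_t=\chi_te_t+r_t,\qquad r_t\in S_t,\qquad\chi_t=\rho\nu_t\big(1+O(m^{-1/8})\big). \tag{19}$$

Let $\theta_t=\bar\theta/\rho$ for a query to $X$, and $\theta_t=\theta/\rho$ for an adjoint query. Define
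$$\beta_t=\theta_t\tilde x_t^*u,\qquad\xi=u-\sum_t\beta_te_t,\qquad\gamma_t=|1-\theta_t\bar\chi_t|.$$
Since $\tilde x_r^*e_t=0$ for $r<t$, the linear map $u\mapsto\xi$ has real Jacobian $\prod_t\gamma_t^2$. Also
$$\|\xi\|^2=\|u\|^2-\sum_t\big(2\operatorname{Re}(\bar\beta_te_t^*u)-|\beta_t|^2\big).$$
On the other hand, the expansion of $X^\parallel$ and (13) give
$$\log\frac{\varphi(X-Y^\parallel)}{\varphi(X)}\ge\sum_t\Big(2\operatorname{Re}(\bar\beta_t\tilde g_t^*u)-\frac{\|u\|^2}m|\beta_t|^2\Big).$$

Let $S$ be the span of all the vectors $\tilde y_t,\tilde x_t,\tilde g_t$, so that $\dim S\le3q$. Using (16) and changing variables, we obtain, for almost every $\theta$,

$$\Lambda_{j,\theta}\ge\mathbb E_\xi\left[e^{-D}\left|\frac{p_\tau(X+Y^\perp)}{p_\tau(X)}\right|^2\prod_t\gamma_t^{-2}\right]. \tag{20}$$

Here $\xi$ is standard complex Gaussian, $u$ is its preimage, and
$$D=Cq\Big(m^{-1/8}+\big|\|u\|^2/m-1\big|\Big)\|P_Su\|^2.$$

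(ii) *Growth of the overlap.* Put
$$k_t=1+\frac{2\|\tilde x_t\|^2}{\rho^2\gamma_t^2},\qquad K=\prod_tk_t,\qquad U_t=\|P_S\xi\|^2+\sum_{r\le t}|e_r^*u|^2.$$
From $1\le\gamma_t+|\chi_t|/\rho$ we get $\gamma_t^{-2}\le2k_t$. As $u-\xi$ is a combination of the $e_r$, we have $\|P_{S_t}u\|^2\le U_{t-1}$. The identity
$$(1-\theta_t\bar\chi_t)\,e_t^*u=e_t^*\xi+\theta_tr_t^*u$$
therefore gives $U_t\le k_t\big(U_{t-1}+4|e_t^*\xi|^2\big)$. It follows that

$$\|P_Su\|^2\le5K\|P_S\xi\|^2. \tag{21}$$

Now $\oint\log\gamma_t\,\mathrm d\theta\ge0$ and $\oint\gamma_t^2\,\mathrm d\theta\le1+\|\tilde x_t\|^2/\rho^2$. By concavity of the logarithm,
$$\oint\log k_t\,\mathrm d\theta\le3\|\tilde x_t\|^2/\rho^2.$$
The quantities $\|\tilde x_t\|^2$ sum to 1 over the blocks. Thus the mean of $\log K$ over $(j,\theta)$ is at most $3q/(\rho^2L)$. By Markov's inequality, $K\le m^{1/100}$ for all but a fraction $300c_1/\rho^2$ of the pairs.

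(iii) *Cancellation of the determinants.* Fix a pair with $K\le m^{1/100}$. By the inequalities of Markov and Chebyshev, with probability $1-o(1)$ the vector $\xi$ satisfies
$$\|P_S\xi\|^2\le m^{1/50},\qquad\big|\|\xi\|^2/m-1\big|\le m^{-1/4},\qquad\big|\xi^*(R_t)_{jj}\xi/m-\nu_t\big|\le m^{-1/4}$$
for every $t$. The last bound uses (16) and $\|R_t\|\le C$. For such $\xi$, (21) gives $\|P_Su\|^2\le5m^{3/100}$. Hence $D=o(1)$, and the vectors $u-\xi$, $P_Vu$ and $P_Wu$ have norm $O(m^{3/200})$.

The factor of $p_\tau(X+Y^\perp)/p_\tau(X)$ belonging to a query to $X$ is
$$1-\frac\theta m\,u^*(I-P_V)R_t(I-P_W)u=1-\theta\nu_t+O(m^{-1/4}).$$
By (19), its modulus is $\gamma_t+O(m^{-1/8})$. The same holds for an adjoint query, with $\bar\theta$ in place of $\theta$. There are at most $m^{1/100}$ factors, and $\gamma_t\ge(2K)^{-1/2}$. The product of their moduli is therefore $(1+o(1))\prod_t\gamma_t$. By (20), $\Lambda_{j,\theta}\ge1/2$ for large $m$.

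(iv) *The contradiction.* Average (18) over $j\in J$ and over the arc $|\theta-1|\le\eta^2$. These pairs form a fraction at least $\alpha/2$ of all pairs. The average of $\mathbb P_{j,\theta}(\mathcal E_j)$ is thus at least
$$\frac12\Big(\frac12-\frac{600c_1}{\alpha\rho^2}-o(1)\Big),$$
which exceeds $1/5$ for small $c_1$ and large $m$. But $\|u\|^2/m\to1$ in probability. Hence (12) and Lemma 3.2(b) bound each of these probabilities by $1/10+o(1)$. This contradiction shows that $q>c_1L\log m$. ∎

Theorems 2.1, 3.1 and 3.2 together prove statements (a) and (b) of the introduction.

## 4. Examples

In the following examples, $n$ is large, $\delta=1/n$ and $\kappa_0\le\kappa\le n$. Arbitrary shifts are allowed.

**Problem 4.1 A uniform decay rate.** Let $d\equiv\varepsilon$ with $1/n\le\varepsilon\le1/21$, and take the band $[\varepsilon,1]$. Then $\ell=1/\varepsilon-1$, and
$$Q\asymp\min\{n,\varepsilon^{-1}\log n\}.$$
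Once $\varepsilon\le(\log n)/n$, no method is essentially better than reading the matrix.

Since $\sum_jd_j\le1$, (8) shows that the hard families have norm at most $C$. Their matrices $A(1)$ have spectral abscissa at most $-\varepsilon$ for type (S), and at least $c\varepsilon$ for type (H). The same lower bound therefore holds for testing the stability of a single matrix with this gap.

For families of bounded norm, products alone attain the bound for detection. For type (S), a contour integral and (3) give $\|e^{tA}\|\le C\kappa\varepsilon^{-1}e^{-\varepsilon t}$. For type (H), $\|e^{tA}v\|\ge\kappa^{-1}e^{-\varepsilon t/4}\|\Pi_zv\|$. With the random vector of Algorithm 1, these bounds separate at $t=C\varepsilon^{-1}\log n$. A Taylor polynomial of degree $O(t)$ approximates $e^{tA}$ to within $e^{-t}$. Thus, on this class, shifted solves save at most a constant factor over explicit time integration.

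**Problem 4.2 A fixed damping ratio.** Let $d(\omega)=\varepsilon+\zeta|\omega|$ with $0<\zeta\le1/8$. For any band allowed in Section 2,
$$Q\asymp\min\Big\{n,\ \frac{\log n}\zeta\,\log\frac{\varepsilon+\zeta\omega_+}{\varepsilon+\zeta\omega_-}\Big\}.$$
Above the frequency $\varepsilon/\zeta$, the cost is of order $\zeta^{-1}\log n$ per decade of uncertainty, until the total reaches order $n$.

**Problem 4.3 A steady state bifurcation.** Suppose instead that the only possible critical eigenvalue is real and simple, with $|z|\le d(0)/4$, and that the analogue of (3) holds. The proof of Theorem 2.1 applies with the single shift 0, so $O(\log n)$ solves detect and approximate it. For $d\equiv(\log n)/n$, this compares with the order $n$ solves needed for a HBP in Problem 4.1.

## 5. Conclusions

For the families of Section 2, with $\kappa_0\le\kappa\le n$ and error probability at most $1/n$, the cost of doing without starting values is governed by the integral $\ell$. Either inverse iteration along the imaginary axis or reading the matrix is optimal up to a constant factor. The obstruction is present even when the equilibrium is known, the Jacobian is affine in the parameter, and the critical eigenvalue is well conditioned.

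Some cases remain open. For a fixed error probability and unrestricted shifts, our bounds differ by a factor of $\log n$. We have no matching dependence on $\kappa$ when it grows faster than every power of $n$. The model also excludes methods which use determinants or a known sparsity pattern.
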